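\documentclass[10pt]{amsart}
\usepackage[top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}
\usepackage[shortlabels]{enumitem}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclarePairedDelimiterXPP\E[1]{\mathbb{E}}\{ \}{}{#1}
\newcommand{\dK}{\mathrm{d}_{K}}
\newcommand{\dW}{W_{1,\|\cdot\|_\infty}}
\newcommand{\TV}{\|H_1-H_2\|_{\mathrm{TV}}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title[Kolmogorov bounds for max-stable distributions]
{A Short Proof of Hashorva's Kolmogorov Bounds for Max-Stable Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hashorva bounded the Kolmogorov distance between two $d$-variate max-stable
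distributions with the same unit-$\alpha$-Fr\'echet margins in two ways: through
a Wasserstein distance between powered de Haan representers, and through the
total variation distance between angular measures. We obtain both bounds, with
the same constants, from one pointwise inequality and the inequality of
arithmetic and geometric means. A small addition gains a factor $1-1/d$ in the
total variation term, and the resulting bound is attained on the sup-norm
sphere. We also apply the argument to Archimax copulas with a common strict
generator.
\end{abstract}

\maketitle

\section{Introduction}

Consider two max-stable distribution functions $F_1=e^{-V_1}$ and $F_2=e^{-V_2}$
on $\R^d$, all of whose margins equal $\exp\{-x^{-\alpha}\}$, $x>0$, for one
index $\alpha>0$. Such laws are usually specified by de Haan representers
$Z^{(k)}$ or by angular measures $H_k$ on a common sphere $S$, and one would like
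to control
\[
  \dK(F_1,F_2):=\sup_{x\in\R^d}|F_1(x)-F_2(x)|
\]
by these data. Costac\`eque and Decreusefond \cite{CD} approached the question by
Stein's method. Hashorva \cite[Theorem~3.1]{H} then proved the estimate
\begin{equation}\label{eq:intro}
  \dK(F_1,F_2)\le\omega(t)\le\frac te,
  \qquad t=\mathcal W_\alpha\wedge M_\infty\TV,
\end{equation}
in which the dimension does not appear explicitly. Here $\mathcal W_\alpha$ is
the infimum of the sup-norm Wasserstein distances between $(Z^{(1)})^\alpha$ and
$(Z^{(2)})^\alpha$, the constant $M_\infty$ is $\sup_{s\in S}\|s\|_\infty^\alpha$,
and
\[
  \omega(0):=0,\qquad \omega(t):=\frac{t}{1+t}(1+t)^{-1/t},\quad t>0.
\]

The proof in \cite{H} first solves a two-parameter maximisation problem along
rays. This gives an exact formula for $\dK$ as a supremum over the section
$\{\min_jx_j=1\}$. Monotonicity of $\omega$ reduces the problem to bounding
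$|V_1-V_2|$ on that section, which is done twice: by Lipschitz test functions for
representers, and by a layer-cake formula for angular measures.

Our purpose is to give a shorter proof. We work at a single point $x$ and compare
the exponent functions multiplicatively:
\[
  V_2(x)\le(1+t)V_1(x).
\]
One inequality gives this for representers and angular measures alike, because a
coupling and a pair of densities are both ways of writing $V_1$ and $V_2$ as
integrals against the same measure. The arithmetic--geometric mean inequality
then yields $F_1(x)\le F_2(x)+\omega(t)$. The maximisation along rays, the
section, the formula for $\dK$ and the monotonicity of $\omega$ are not needed.

Several ingredients have earlier sources. The additive form of our pointwise
inequality, for coupled representers, is in the proof of
\cite[Lemma~2.4]{AFZ} by Aulbach, Falk and Zott. The lower bound on $V_k$ supplied
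by the margins is classical and is used in \cite{H} too. Spectral functions on a
measure space come from \cite{dH,ST}, and a multiplicative distance between
max-stable laws is considered by Molchanov \cite{M}. For bivariate extreme-value
copulas with Pickands functions $A_1,A_2$, the uniform bound
$\omega(2\|A_1-A_2\|_\infty)$ is recorded in \cite[Section~2.2.1]{FS}, where it is
credited to Kamnitui, Genest, Jaworski and Trutschnig \cite{KGJT}.

We add two by-products, neither of which is needed for \eqref{eq:intro}. The
constant $M_\infty$ can be replaced by $(1-1/d)M_\infty$, with equality in an
example on the sup-norm sphere. The bound $K_\psi t$ of \cite{H} for Archimax
copulas with a common smooth strict generator $\psi$ becomes $K_\psi\log(1+t)$.
The results of \cite{H} on Wasserstein distances between the laws themselves and
on unequal Fr\'echet indices are independent of \eqref{eq:intro} and are not
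treated here.

\subsection*{Organisation of the paper}
The definitions are collected in Section~\ref{sec:prelim}. The whole proof of
\eqref{eq:intro} is in Subsection~\ref{subsec:K}, and the improved constant is in
Subsection~\ref{subsec:sharp}. Section~\ref{sec:app} deals with Archimax copulas.

\section{Preliminaries}\label{sec:prelim}

\paragraph{\emph{Notation.}}
We fix $d\ge1$ and $\alpha>0$. The index $j$ runs over $1,\ldots,d$, powers of
vectors are taken componentwise, and $a_+:=\max(a,0)$. The coordinate vectors are
$e_1,\ldots,e_d$, and $\one$ is their sum.

\subsection*{Distances}
For integrable random vectors $Y,Y'$ in $\R^d$ and finite measures $H_1,H_2$ on
one measurable space, put
\[
  \dW(Y,Y'):=\inf\E{\|Y-Y'\|_\infty},
  \qquad
  \TV:=\sup_A|H_1(A)-H_2(A)|.
\]
The infimum runs over the couplings of the two laws and the supremum over the
measurable sets. The masses of $H_1$ and $H_2$ may differ.

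\subsection*{Max-stable laws and angular measures}
By a \emph{sphere} we mean a set $S=\{s\in[0,\infty)^d:\tau(s)=1\}$, where $\tau$
is a Borel, $1$-homogeneous function with
$a\|\cdot\|_\infty\le\tau\le b\|\cdot\|_\infty$ for some $0<a\le b<\infty$. These
are the admissible gauge spheres of \cite{H}, and they include the positive unit
sphere of every norm. We set
\[
  M_\infty:=\sup_{s\in S}\|s\|_\infty^\alpha\le a^{-\alpha}.
\]

Let $F$ be max-stable with unit-$\alpha$-Fr\'echet margins. It vanishes outside
$(0,\infty)^d$, and on $(0,\infty)^d$ we write $V:=-\log F$. A (normalised)
\emph{de Haan representer} of $F$ is a random vector $Z$ in
$[0,\infty)^d\setminus\{0\}$, and the \emph{angular measure} of $F$ is a finite
Borel measure $H$ on $S$, such that
\begin{equation}\label{eq:rep}
  V(x)=\E*{\max_jx_j^{-\alpha}Z_j^\alpha}
      =\int_S\max_jx_j^{-\alpha}s_j^\alpha\,H(ds),
  \qquad
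  \E{Z_j^\alpha}=\int_Ss_j^\alpha\,H(ds)=1;
\end{equation}
see \cite{dH,dHF}. These objects are the data of the theorems below, and we use
nothing about them beyond this description.

\section{Main results}\label{sec:main}

\subsection{Kolmogorov bounds}\label{subsec:K}

The following statement contains all of \cite[Theorem~3.1]{H}.

\begin{theorem}[Hashorva's bounds, with a multiplicative form]\label{thm:main}
Let $F_k=e^{-V_k}$, $k=1,2$, be max-stable on $\R^d$ with
unit-$\alpha$-Fr\'echet margins, de Haan representers $Z^{(k)}$, and angular
measures $H_k$ on the same sphere $S$. Let $t$ be any of the three numbers
\[
  \dW\bigl((Z^{(1)})^\alpha,(Z^{(2)})^\alpha\bigr),
  \qquad \mathcal W_\alpha,
  \qquad M_\infty\TV,
\]
where $\mathcal W_\alpha$ is the infimum of the first over all pairs of
representers. Then
\begin{equation}\label{eq:mult}
  V_2\le(1+t)V_1\quad\text{and}\quad V_1\le(1+t)V_2
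  \qquad\text{on }(0,\infty)^d,
\end{equation}
and
\begin{equation}\label{eq:K}
  \dK(F_1,F_2)\le\omega(t)\le\frac te.
\end{equation}
In particular, one may take $t=\mathcal W_\alpha\wedge M_\infty\TV$.
\end{theorem}

\begin{proof}
Fix $x\in(0,\infty)^d$, and suppose that
\[
  V_k(x)=\int\max_jx_j^{-\alpha}Y^{(k)}_j\,d\nu,\qquad k=1,2,
\]
for a measure $\nu$ and integrable functions $Y^{(1)},Y^{(2)}$ with values in
$[0,\infty)^d$. Put $D:=\max_j(Y^{(2)}_j-Y^{(1)}_j)_+$. Since $F_1$ is at most
each of its margins, $x_j^{-\alpha}\le V_1(x)$, and so
\[
  x_j^{-\alpha}Y^{(2)}_j\le x_j^{-\alpha}Y^{(1)}_j+V_1(x)\,D.
\]
Maximise over $j$ and integrate to get
\begin{equation}\label{eq:key}
  V_2(x)\le\Bigl(1+\int D\,d\nu\Bigr)V_1(x).
\end{equation}
By \eqref{eq:rep}, two choices are available.
\begin{enumerate}[(a)]
\item Let $\nu$ be any coupling of two representers, and
$Y^{(k)}=(Z^{(k)})^\alpha$. Then
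\[
  \int D\,d\nu\le\E{\|(Z^{(1)})^\alpha-(Z^{(2)})^\alpha\|_\infty}.
\]
\item Let $\nu=H_1+H_2$, $h_k=dH_k/d\nu$ and $Y^{(k)}(s)=h_k(s)s^\alpha$. Then
\[
  \int D\,d\nu\le M_\infty\int(h_2-h_1)_+\,d\nu
  =M_\infty(H_2-H_1)(\{h_2>h_1\})\le M_\infty\TV.
\]
\end{enumerate}
Inserting these in \eqref{eq:key}, and taking infima in case (a), gives
$V_2(x)\le(1+t)V_1(x)$ for each of the three values of $t$. By symmetry,
\eqref{eq:mult} holds.

If $t=0$, then $F_1=F_2$. If $t>0$, then \eqref{eq:mult} and the weighted
arithmetic--geometric mean inequality give
\begin{equation}\label{eq:amgm}
  F_1(x)\le F_2(x)^{\frac1{1+t}}
  =\bigl[(1+t)F_2(x)\bigr]^{\frac1{1+t}}
   \bigl[(1+t)^{-1/t}\bigr]^{\frac t{1+t}}
  \le F_2(x)+\omega(t).
\end{equation}
The indices can be exchanged, and both $F_k$ vanish outside $(0,\infty)^d$, so
$\dK(F_1,F_2)\le\omega(t)$. Finally, $\omega(t)=t(1+t)^{-(1+t)/t}\le t/e$ because
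$\log(1+t)\ge t/(1+t)$.
\end{proof}

\begin{remark}[Other values of $t$]\label{rem:other}
\begin{enumerate}[(i)]
\item The last paragraph of the proof shows that \eqref{eq:mult} implies
\eqref{eq:K} for every $t\ge0$. For example, let $\Delta_V$ be the supremum of
$|V_1-V_2|$ over $\{\min_jx_j=1\}$. Homogeneity gives
\[
  |V_1(x)-V_2(x)|\le\Delta_V\max_jx_j^{-\alpha}\le\Delta_V V_k(x),\qquad k=1,2,
\]
so $t=\Delta_V$ is allowed. This recovers the bound $\dK\le\omega(\Delta_V)$, on
which the $\Psi$-function and H\"usler--Reiss estimates of \cite{H} rest.

\item For $t>0$, the second inequality in \eqref{eq:amgm} is an equality when the
two brackets agree. Thus $\omega(t)=\max_{0<v<1}(v^{1/(1+t)}-v)$. Hence $\omega$
is strictly increasing, and a smaller $t$ gives a strictly better bound.
\end{enumerate}
\end{remark}

\subsection{The constant in the angular bound}\label{subsec:sharp}

The measures $H_1$ and $H_2$ give the same integral to every linear function of
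$s^\alpha$. Subtracting such a function from the integrand improves the constant.

\begin{theorem}[Improved angular bound and a case of equality]\label{thm:sharp}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item Under the assumptions of Theorem~\ref{thm:main}, both \eqref{eq:mult} and
\eqref{eq:K} hold with
\[
  t=\Bigl(1-\frac1d\Bigr)M_\infty\TV.
\]
\item Let $d\ge2$, $\alpha>0$ and $0<t\le d-1$, and let $S$ be the sphere of
$\|\cdot\|_\infty$. There are $F_1,F_2$ as in Theorem~\ref{thm:main} with
\[
  \mathcal W_\alpha=\Bigl(1-\frac1d\Bigr)M_\infty\TV=t
  \qquad\text{and}\qquad
  \dK(F_1,F_2)=\omega(t).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Fix $x\in(0,\infty)^d$ and set
\[
  g(s):=\max_jx_j^{-\alpha}s_j^\alpha-\frac1d\sum_jx_j^{-\alpha}s_j^\alpha,
  \qquad s\in S.
\]
The mean of $d$ nonnegative numbers lies between $1/d$ times their maximum and
their maximum. As $x_j^{-\alpha}\le V_1(x)$, we get
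$0\le g\le(1-1/d)M_\infty V_1(x)$. By \eqref{eq:rep}, with $\nu$ and $h_k$ as in
(b) above,
\[
  V_2(x)-V_1(x)=\int g\,(h_2-h_1)\,d\nu
  \le\Bigl(1-\frac1d\Bigr)M_\infty V_1(x)\int(h_2-h_1)_+\,d\nu\le tV_1(x).
\]
Symmetry gives \eqref{eq:mult}, and \eqref{eq:K} follows by
Remark~\ref{rem:other}(i).

(ii) Put $\varepsilon:=t/(d-1)$, and let $F_1,F_2$ have the angular measures
\[
  H_1=\delta_{\one},\qquad
  H_2=(1-\varepsilon)\delta_{\one}+\varepsilon\sum_j\delta_{e_j}.
\]
Here $M_\infty=1$ and $\TV=d\varepsilon$, so the number in (i) equals $t$, and
$\dK(F_1,F_2)\le\omega(t)$. On the diagonal,
\begin{equation}\label{eq:diag}
  V_1(r\one)=r^{-\alpha},\qquad V_2(r\one)=(1+t)r^{-\alpha},\qquad r>0.
\end{equation}
Choosing $r$ with $F_1(r\one)=(1+t)^{-1/t}$ gives
$F_1(r\one)-F_2(r\one)=\omega(t)$.

It remains to find $\mathcal W_\alpha$. By \eqref{eq:mult} and \eqref{eq:diag},
$\mathcal W_\alpha\ge t$. Let $\Theta$ have law $H_2/(1+t)$, and define
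$Y^{(2)}:=(1+t)\Theta$ and $Y^{(1)}:=d^{-1}\bigl(\sum_jY^{(2)}_j\bigr)\one$. Then
$(Y^{(k)})^{1/\alpha}$ is a representer of $F_k$; for $k=2$ this uses
$\Theta^\alpha=\Theta$. Therefore
\[
  \mathcal W_\alpha\le\E{\|Y^{(1)}-Y^{(2)}\|_\infty}
  =\varepsilon\sum_j\|e_j-d^{-1}\one\|_\infty=(d-1)\varepsilon=t.\qedhere
\]
\end{proof}

\section{Application to Archimax copulas}\label{sec:app}

The comparison \eqref{eq:mult} can be combined with decreasing functions other
than $e^{-r}$. Let $d\ge2$, and let $\psi$ be a strict $d$-monotone Archimedean
generator. We use only that $\psi$ is a convex decreasing bijection from
$[0,\infty)$ onto $(0,1]$. With $V_1,V_2$ as in Theorem~\ref{thm:main}, the
Archimax copulas \cite{CFGN} with generator $\psi$ are
\[
  C_k(u)=\psi\bigl(V_k(x)\bigr),\qquad
  x_j=\bigl(\psi^{-1}(u_j)\bigr)^{-1/\alpha},\qquad u\in(0,1)^d,
\]
extended to $[0,1]^d$ by continuity.

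Let $t\ge0$ satisfy \eqref{eq:mult}, as do all the values in
Theorem~\ref{thm:main}, Remark~\ref{rem:other}(i) and
Theorem~\ref{thm:sharp}(i). With $r:=V_1(x)\wedge V_2(x)$,
\begin{equation}\label{eq:arch}
  |C_1(u)-C_2(u)|\le\psi(r)-\psi\bigl((1+t)r\bigr).
\end{equation}
Suppose that $\psi$ is continuously differentiable on $(0,\infty)$ and that
$K_\psi:=\sup_{v>0}v|\psi'(v)|$ is finite. The right side of \eqref{eq:arch} is
then at most $\int_r^{(1+t)r}K_\psi v^{-1}\,dv$, so
\[
  \dK(C_1,C_2)\le K_\psi\log(1+t).
\]
This sharpens the bounds of the form $K_\psi t$ in \cite[Section~4.1]{H}. Without
these extra assumptions on $\psi$, convexity still gives
\[
  \psi(r)\le\frac{\psi((1+t)r)+t\,\psi(0)}{1+t}
  \le\psi\bigl((1+t)r\bigr)+\frac t{1+t},
\]
and hence $\dK(C_1,C_2)\le t/(1+t)$.

\end{document}
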